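# Ordering by Loss Increase for Non-Replacement SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent without replacement leaves the order of the examples free. Xu and Mirzasoleiman proposed to choose it at the start of each epoch by sorting gradient norms, for convex losses with bounded gradients. The error term in their bound is as large as for an arbitrary order. We give a deterministic ordering that improves the rate itself, using ordinary constant or decreasing step sizes and one extra pass of loss evaluations every second epoch. After $K$ epochs over $n$ examples, the squared distance of the last iterate to the optimum is $O(K^{-5/3}+n^{-4/7}K^{-1})$ for strongly convex functions. The optimality gap of an averaged iterate is $O(K^{-5/6}+n^{-2/7}K^{-1/2})$ for convex functions. The previous rates for deterministic orders were $K^{-1}$ and $K^{-1/2}$. In the convex case we also prove that sorting by gradient norm cannot beat $K^{-1/2}$, and that no deterministic rule without extra evaluations can beat $K^{-3/4}$.

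## 1 Introduction

We study the finite sum and the update

$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad z_{t+1}=\Pi_X\big(z_t-\alpha_t\nabla f_{i_t}(z_t)\big),\quad t=1,\dots,nK. \tag{1}$$

The losses $f_i$ are convex with bounded gradients, and $\Pi_X$ projects onto a closed convex set $X\subseteq\mathbb R^d$, possibly $\mathbb R^d$ itself. The steps form $K$ epochs, each of which uses every example once. The step sizes are constant or decreasing. We ask how much can be gained by changing only the order.

Xu and Mirzasoleiman (2023) bound the squared distance to the optimum after an epoch. For step sizes that decrease per iteration, they show that the leading term of their bound is smallest when the gradient norms at the start of the epoch are sorted in decreasing order. If all gradients have the same bound $C$ and the step size is about $\alpha$, their estimate contains the error $n^2\alpha^2C^2$, as well as a residual that is assumed small. The same error appears in the classical analysis of arbitrary orders, so no better rate follows.

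We divide this error, accumulated over the run, by a factor of order $\min\{K^{2/3},n^{4/7}\}$. Our ordering hashes the examples into blocks and keeps the blocks for two epochs. It opens the second epoch with the block whose loss has increased most since its last visit. Our conclusions are as follows.

- **For strongly convex functions and step sizes decreasing per iteration, the last iterate has squared error $O(K^{-5/3}+n^{-4/7}K^{-1})$.**
- For convex functions the rate is $O(K^{-5/6}+n^{-2/7}K^{-1/2})$, with decreasing or constant step size. The order therefore matters for constant step size too.
- For convex functions and large $K\le n^{6/7}$, this is strictly faster in the worst case than sorting by gradient norm. It is also strictly faster than every deterministic rule that sees only the losses and gradients at its own updates.

The upper bounds hold on every run. They contain no logarithms and do not depend on the dimension or on a smoothness constant.

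## 2 Related Works

Most work on choosing the order assumes Lipschitz gradients. Mohtashami et al. (2022) and the GraB method of Lu et al. (2022) order examples so that gradient errors cancel. Cha et al. (2023) prove lower bounds for arbitrary permutations. The upper bounds in this literature deteriorate with the smoothness constant, so they give no uniform rate under bounded gradients alone.

Under bounded gradients, the best guarantees we know for (1) with a deterministic order are those that hold for every order (Nedić and Bertsekas, 2001a,b; Liu and Zhou, 2024). Koren et al. (2022) and Liu and Zhou (2025) obtain better bounds in expectation for random reshuffling. The table compares optimality gaps for equal gradient bounds, ignoring logarithms. (Liu and Zhou place the strong convexity in a regularizer.)

| Ordering | Convex | Strongly convex |
|---|---|---|
| Arbitrary | $K^{-1/2}$ | $K^{-1}$ |
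| Random reshuffling, in expectation | $n^{-1/4}K^{-1/2}$ | $n^{-1/2}K^{-1}$ |
| This paper, deterministic | $K^{-5/6}+n^{-2/7}K^{-1/2}$ | $K^{-5/3}+n^{-4/7}K^{-1}$ |

Our bounds improve the first row whenever $n$ and $K$ are large, and the second when also $K\gg n^{3/4}$. The latter is a comparison of guarantees, and we claim no separation from reshuffling itself. The survey of Emmanouilidis (2027) lists the rate $n^{-1/4}K^{-3/4}$ for reshuffling. The two papers just cited support that expression only as a lower bound, and we compare with the upper bounds they state.

Several ingredients have earlier sources. Multiplication in a finite field is a standard universal hash (Carter and Wegman, 1979), and our use of Walsh characters follows the analysis of digital nets (Dick and Pillichshammer, 2010). Comparing the running averages seen by different components is familiar from distributed optimization (Nedić and Ozdaglar, 2009). Prioritizing examples by loss increase is a replay heuristic in continual learning (Aljundi et al., 2019). Our second lower bound uses a resisting oracle (Nemirovski and Yudin, 1983) and drives the iterate into fresh coordinates, as Koren et al. (2022) do. Our contribution is the ordering that combines these ideas, its rates, and the separations.

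## 3 Improved Ordering

Let $n\ge2$ and $z_1\in X$. Write $x_k=z_{(k-1)n+1}$ for the first point of epoch $k$, so that $x_{K+1}$ is the last iterate. Write $x_{k,i}$ for the point at which *example* $i$ is used in epoch $k$. The letter $c$ and the symbol $\lesssim$ refer to absolute constants.

**Assumption 1.** Each $f_i$ is convex and differentiable near $X$, with $\|\nabla f_i\|\le C_i$ on $X$. The function $F$ has a minimizer $x^*$ over $X$. We put $C^2=\frac1n\sum_iC_i^2$.

The ordering has one parameter, a power of two $J\ge1$ with $J^6\le K$ and $J^7\le n$. Define

$$M=\min\{K,n/J\},\qquad \Gamma=J\sqrt M .$$

Then $M\ge J^6$ and $J^4\le\Gamma\le\min\{K^{2/3},n\}$. For the largest allowed $J$,

$$\Gamma\ge\tfrac1{16}\min\{K^{2/3},\,n^{4/7}\}. \tag{2}$$

**Keys.** Let $N$ be the power of two with $n\le N<2n$. Add dummy examples $n+1,\dots,N$ with zero loss. A dummy consumes no step, and its $x_{k,i}$ is the current iterate when it is reached.

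Put $Q=N/J$. Identify $\{0,\dots,Q-1\}$ with the field of $Q$ elements by reading binary digits as coordinates over $\mathbb F_2$. Addition is then bitwise XOR, written $\oplus$, and we write $\odot$ for multiplication. For $i-1=Qu+v$ with $0\le v<Q$, and for a multiplier $a\ne0$, let

$$\operatorname{key}_a(i)=Q\cdot\big(u\oplus((a\odot v)\bmod J)\big)+(a\odot v). \tag{3}$$

This is a bijection onto $\{0,\dots,N-1\}$. With $\ell=N/J^2$, the *block* $\beta\in\{0,\dots,J^2-1\}$ consists of the examples whose keys lie in $[\beta\ell,(\beta+1)\ell)$.

**Order.** Epochs $2p-1$ and $2p$ share the multiplier $a=1+((p-1)\bmod(Q-1))$. An odd epoch visits the examples by increasing key. An even epoch $k$ first computes the loss increases

$$\operatorname{inc}_i=f_i(x_k)-f_i(x_{k-1,i})$$

and finds the first block $\beta$ with the largest total. It then visits the examples by increasing $\operatorname{key}_a(i)\oplus(\beta\ell)$, so that block $\beta$ comes first. We call this the *loss-increase ordering*.

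### 3.1 Strongly Convex Functions

Let $s_i=\nabla f_i(x^*)-\nabla F(x^*)$ and define the centered losses

$$\varphi_i(x)=f_i(x)-f_i(x^*)-\langle s_i,x-x^*\rangle .$$

Their average is $F(x)-F(x^*)$. Convexity and the optimality of $x^*$ give $\varphi_i(x)\ge\langle\nabla F(x^*),x-x^*\rangle\ge0$ on $X$.

**Lemma 1.** *Run the loss-increase ordering under Assumption 1 with nonincreasing step sizes. Let $h_k>0$ satisfy $h_k/2\le h_{k+1}\le h_k$, and suppose $n\alpha_t\le h_k$ throughout epoch $k$. Put $w_k=1/h_k$, $W=\sum_kw_k$, and*

$$\bar x=\frac1{nW}\sum_{k,i}w_kx_{k,i},\qquad 
\mathcal V=\frac1n\sum_{k,i}w_k\big(f_i(x_{k,i})-f_i(x^*)\big),\qquad 
\mathcal B=\frac1n\sum_{k,i}w_k\varphi_i(x_{k,i}),$$

*where the sums run over $k\le K$ and $i\le n$. Then*

$$\frac{\mathcal B}2\le\mathcal V+\frac{cC^2K}\Gamma,\qquad 
W\big(F(\bar x)-F(x^*)\big)\le\frac{3\mathcal B}2+\frac{cC^2K}\Gamma .$$

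The idea is that shuffling causes an error only when different examples see different average positions. Hashing makes these differences cancel across epochs, leaving a residue governed by how far the iterate moves within an epoch. The iterate can move far from $x_k$ only if the loss at $x_k$ is high. Opening with the block of largest increase forces such a loss to appear in $\mathcal B$, where it can be absorbed. The proof is in Appendix A.1.

In the next two theorems, $f_i$ is $m_i$-strongly convex on $X$, with $m_i\ge0$ and $\mu=\frac1n\sum_im_i>0$. This means that $f_i-\frac{m_i}2\|\cdot\|^2$ is convex on $X$.

**Theorem 1 (Strongly convex, step size decreasing at every iteration).** *Under Assumption 1, the loss-increase ordering with $\alpha_t=\frac{16}{\mu(t+n)}$ satisfies*

$$\|x_{K+1}-x^*\|^2\lesssim\frac{C^2}{\mu^2K\Gamma},\qquad F(\bar x)-F(x^*)\lesssim\frac{C^2}{\mu K\Gamma},$$

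*where $\bar x$ has weights $w_k\propto k$. In particular, for the largest allowed $J$,*

$$\|x_{K+1}-x^*\|^2\lesssim\frac{C^2}{\mu^2}\left(\frac1{K^{5/3}}+\frac1{n^{4/7}K}\right).$$

The starting point need not be close to $x^*$, and there is no residual term. Strong convexity and bounded gradients can hold together only on a bounded set, which is why we include $X$. The theorem also covers any unprojected run that stays in $X$.

**Theorem 2 (Strongly convex, fixed step size).** *Under Assumption 1, the loss-increase ordering with constant $\alpha\le1/(n\mu)$ satisfies*

$$\|x_{K+1}-x^*\|^2\le\Big(1-\frac{n\alpha\mu}8\Big)^{K-1}\|x_1-x^*\|^2+cK\,\frac{n^2\alpha^2C^2}{\Gamma}.$$

Each epoch thus contributes $O(n^2\alpha^2C^2/\Gamma)$ in place of $n^2\alpha^2C^2$. Both theorems are proved in Appendix A.2.

### 3.2 Convex Functions

Lemma 1 does not use strong convexity, so the same gain holds for convex losses.

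**Theorem 3 (Convex, step size decreasing at every iteration).** *Suppose Assumption 1 holds and $X$ has diameter at most $D$. The loss-increase ordering with $\alpha_t=\frac{D\sqrt\Gamma}{C\sqrt{n(t+n)}}$ and weights $w_k\propto\sqrt k$ satisfies*

$$F(\bar x)-F(x^*)\lesssim\frac{CD}{\sqrt{K\Gamma}}.$$

*For the largest allowed $J$, this is $O\big(CD\,(K^{-5/6}+n^{-2/7}K^{-1/2})\big)$.*

**Theorem 4 (Convex, fixed step size).** *Suppose Assumption 1 holds and $\|x_1-x^*\|\le D$, where $X$ may be unbounded. The loss-increase ordering with constant step size $\alpha$ and equal weights satisfies*

$$F(\bar x)-F(x^*)\lesssim\frac{D^2}{n\alpha K}+\frac{n\alpha C^2}{\Gamma}.$$

*The choice $\alpha=\frac D{nC}\sqrt{\Gamma/K}$ gives the rate of Theorem 3.*

The proofs are in Appendix A.3. Algorithm 1 summarizes the method. The ordering needs $O(n)$ stored numbers and no extra gradients.

> **Algorithm 1: Loss-Increase Ordering**
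>
> For $k=1,\dots,K$:
> 1. If $k$ is odd, take the next multiplier, compute the keys (3), and set $\beta=0$.
> 2. If $k$ is even, evaluate every $f_i(x_k)$ and let $\beta$ be the first block maximizing $\sum_i\operatorname{inc}_i$.
> 3. Apply update (1) in increasing order of $\operatorname{key}_a(i)\oplus(\beta\ell)$, recording each loss $f_i(x_{k,i})$.

### 3.3 Ordering without Loss Increases

We now show that the improvement comes from the ordering and not only from the analysis. Call a rule *passive* if it picks each next example deterministically from the losses $f_{i_t}(z_t)$ and gradients $\nabla f_{i_t}(z_t)$ of earlier updates. This includes every predetermined sequence of permutations, and GraB with a deterministic balancing step.

**Theorem 5 (Limits of other orderings).** *Fix $K\ge1$, $n\ge4$ and any positive nonincreasing step sizes. In each case below there is an unconstrained problem satisfying Assumption 1, with $C_i\le5$ and $\|x_1-x^*\|\le2$, on which every convex combination $x$ of the iterates obeys the stated bound.*

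*(a) Suppose that $4$ divides $n$, that $\alpha_1\le1/n$, and that epoch $k$ is sorted by decreasing $\|\nabla f_i(x_k)\|$. Then $F(x)-F(x^*)\ge K^{-1/2}/16$.*

*(b) For any given passive rule, $F(x)-F(x^*)\ge K^{-3/4}/300$.*

With $C=5$ and $D=2$, the step size of Theorem 4 meets the restriction in (a), and gives $O(K^{-5/6})$ on all such problems when $K\le n^{6/7}$. Part (b) is tight for $K\le n$. Indeed, with $J=1$ there is a single block, the order is predetermined, and Theorem 4 gives $O(K^{-3/4})$. The proof of Theorem 5 is in Appendix A.4.

## 4 Conclusion

Information gathered at the start of an epoch can improve the worst-case rate of non-replacement SGD under bounded gradients. For convex losses, nonincreasing step sizes and $K\le n^{6/7}$, sorting by gradient norm has exponent $1/2$, the best passive rule has exponent $3/4$, and the loss-increase ordering reaches $5/6$. For strongly convex losses it raises the exponent from $1$ to $5/3$.

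We have not proved that $5/6$ and $5/3$ are optimal. Woodworth and Srebro (2016, Theorems 1 and 2) show that, in high dimension, any deterministic method needs $\Omega(nCD/\varepsilon)$ component queries to reach a small gap $\varepsilon$ in the convex case, and $\Omega(nC/\sqrt{\mu\varepsilon})$ in the strongly convex case. With $O(n)$ queries per epoch, the exponents of the optimality gap therefore cannot exceed $1$ and $2$. Closing this difference remains open.

## References

- R. Aljundi et al. Online continual learning with maximally interfered retrieval. NeurIPS, 2019.
- J. L. Carter and M. N. Wegman. Universal classes of hash functions. *J. Comput. Syst. Sci.*, 1979.
- J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML, 2023.
- J. Dick and F. Pillichshammer. *Digital Nets and Sequences*. Cambridge University Press, 2010.
- K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798, 2027.
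- T. Koren, R. Livni, Y. Mansour and U. Sherman. Benign underfitting of stochastic gradient descent. NeurIPS, 2022.
- Z. Liu and Z. Zhou. On the last-iterate convergence of shuffling gradient methods. ICML, 2024.
- Z. Liu and Z. Zhou. Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. ICML, 2025.
- Y. Lu, W. Guo and C. De Sa. GraB: finding provably better data permutations than random reshuffling. NeurIPS, 2022.
- A. Mohtashami, S. Stich and M. Jaggi. Characterizing & finding good data orderings for fast convergence of sequential gradient methods. arXiv:2202.01838, 2022.
- A. Nedić and D. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM J. Optim.*, 2001a.
- A. Nedić and D. Bertsekas. Convergence rate of incremental subgradient algorithms. In *Stochastic Optimization: Algorithms and Applications*, 2001b.
- A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Autom. Control*, 2009.
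- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- Y. Xu and B. Mirzasoleiman. Ordering for non-replacement SGD. arXiv:2306.15848, 2023.

## A Appendix

We repeatedly use the standard inequality that follows from convexity and nonexpansiveness of the projection:

$$\|z_{t+1}-z\|^2\le\|z_t-z\|^2-2\alpha_t\big(f_{i_t}(z_t)-f_{i_t}(z)\big)+\alpha_t^2C_{i_t}^2\qquad(z\in X). \tag{4}$$

### A.1 Proof of Lemma 1

Write $J=2^{j_0}$, $N=2^{j_1}$ and $q=4K/M$. Since $Q\ge2$ and $M\le\min\{K,Q\}$, the number of epochs using any one multiplier is at most

$$2\Big\lceil\frac K{2(Q-1)}\Big\rceil\le\frac{2K}Q+2\le q .$$

For a scalar or vector function $\psi$ on $\{1,\dots,N\}$, put $|\psi|^2=\frac1N\sum_i\|\psi(i)\|^2$. Partition the examples according to the $j$ leading binary digits of their keys in epoch $k$. Let $P_{k,j}$ be the orthogonal projection that averages over each part. XOR with a constant only permutes the parts, so each part is visited consecutively in odd and even epochs alike. For $j=2j_0$ the parts are the blocks.

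Let $L_i=2C_i+C$ for $i\le n$. This number bounds $C_i$, $\|s_i\|$ and the Lipschitz constant of $\varphi_i$ on $X$, and $\frac1n\sum_iL_i^2\le9C^2$. For dummies we set $C_i$, $L_i$, $s_i$ and $\varphi_i$ to zero.

Let $r_k$ be the largest distance from $x_k$ to an iterate of epoch $k$, including $x_{k+1}$. The path in that epoch has length at most $\frac{h_k}n\sum_iC_i\le h_kC$. Finally, put

$$B_k=\frac1n\sum_i\varphi_i(x_{k,i}),\qquad \Delta_k=F(x_k)-F(x^*),\qquad\mathcal R=\sum_kw_k^2r_k^2 .$$

**Step 1: the keys mix.** Let $j_0\le j\le j_1-j_0$. We claim that for any mean-zero functions $\psi,\psi_1,\dots,\psi_K$ with $P_{k,j}\psi_k=\psi_k$,

$$\sum_k|P_{k,j}\psi|^2\le\frac{q2^j}J|\psi|^2,\qquad\Big|\sum_k\psi_k\Big|^2\le\frac{q2^j}J\sum_k|\psi_k|^2. \tag{5}$$

Identify $i$ with the binary digits of $i-1$. Each digit of the key is then an $\mathbb F_2$-linear form. For nonempty $S\subseteq\{1,\dots,j\}$, let $\chi_{a,S}(i)$ be $-1$ raised to the sum of the digits of $\operatorname{key}_a(i)$ in positions $S$, counted from the left. If epoch $k$ uses $a$, these characters form an orthonormal basis of the mean-zero scalar functions fixed by $P_{k,j}$.

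By (3),

$$\chi_{a,S}(i)=\chi'_S(u)\,\chi''_S(a\odot v),$$

where $\chi'_S$ and $\chi''_S$ are additive characters that do not depend on $a$. The first $j$ key digits involve the last $j_0$ and the first $j-j_0$ digits of $a\odot v$. These digits are distinct because $j\le j_1-j_0$, so $\chi''_S$ is nontrivial.

Fix a character $\chi$ and count the pairs $(a,S)$ with $\chi_{a,S}=\chi$. The dependence on $u$ determines $S\cap\{1,\dots,j_0\}$, which leaves $2^j/J$ choices of $S$. Each $S$ allows at most one $a$. Otherwise $\chi''_S((a\oplus a')\odot v)=1$ for all $v$ and some $a\ne a'$, which would make $\chi''_S$ trivial.

Hence each character occurs in at most $q2^j/J$ epochs. Parseval's identity, applied to each coordinate, gives the first inequality in (5). For the second, take $\psi=\sum_k\psi_k$, write $|\psi|^2=\sum_k\langle\psi_k,P_{k,j}\psi\rangle$, and apply Cauchy–Schwarz and the first inequality.

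**Step 2: displacements cancel across epochs.** Let

$$y_k=\frac1N\sum_{i\le N}x_{k,i},\qquad\psi_k(i)=w_k(x_{k,i}-y_k),\qquad e=\sum_k\psi_k .$$

Each $\psi_k$ has mean zero, and $|\psi_k|\le w_kr_k$. On a part $I$ of size $N/2^j$, any two values of $\psi_k$ differ by at most

$$\frac1n\sum_{i\in I}C_i\le\frac1n\Big(\frac N{2^j}\sum_{i\in I}C_i^2\Big)^{1/2}.$$

Squaring and averaging over all examples gives

$$|\psi_k-P_{k,j}\psi_k|^2\le\frac Nn4^{-j}C^2\le2\cdot4^{-j}C^2. \tag{6}$$

Decompose

$$\psi_k=P_{k,j_0}\psi_k+\sum_{j=j_0+1}^{j_1-j_0}(P_{k,j}-P_{k,j-1})\psi_k+(\psi_k-P_{k,j_1-j_0}\psi_k).$$

The middle term with index $j$ has norm at most $|\psi_k-P_{k,j-1}\psi_k|$. Sum over $k$, using (5) for the first and middle terms and the triangle inequality for the last. By (6),

$$|e|\lesssim\sqrt{q\mathcal R}+C\sqrt{\frac{qK}J}\sum_{j>j_0}2^{-j/2}+\frac{KC}Q
\lesssim\sqrt q\Big(\sqrt{\mathcal R}+\frac{C\sqrt K}J\Big). \tag{7}$$

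Here we used $K/Q\le K/M=\sqrt{qK}/(2\sqrt M)$ and $\sqrt M\ge J$.

**Step 3: block averages.** Write $\mathbb E_A$ for the average over a block $A$ of epoch $k$, and put

$$\sigma_k=|P_{k,2j_0}s|,\qquad\tau_k=\max_A\mathbb E_AL .$$

The $J^2$ numbers $\|\mathbb E_As\|$ have root mean square $\sigma_k$. Their mean is therefore at most $\sigma_k$, and their maximum is at most $J\sigma_k$. In the same way, $\tau_k\le3C+J|P_{k,2j_0}(L-\bar L)|$, where $\bar L$ is the mean of $L$ over all $N$ examples. Since $N\ge J^7$, we may use (5) with $j=2j_0$. Together with $q\le4K/J^6$, it gives

$$\sum_k\sigma_k^2\lesssim\frac{KC^2}{J^5},\qquad\sum_k\tau_k^2\lesssim KC^2. \tag{8}$$

The path during one block has length at most $h_k\ell\tau_k/n\le2h_k\tau_k/J^2$. Let $z$ be within distance $\rho$ of all iterates of epoch $k$. Replacing $x_{k,i}$ by the first point of its block gives

$$\big|\mathbb E_A\langle s_i,z-x_{k,i}\rangle\big|\le\rho\,\|\mathbb E_As\|+\frac{2h_k\tau_k^2}{J^2}. \tag{9}$$

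An initial segment $I$ of the epoch consists of complete blocks and at most one incomplete block. Therefore

$$\frac1N\Big|\sum_{i\in I}\langle s_i,z-x_{k,i}\rangle\Big|\le\rho\sigma_k+\frac{2h_k\tau_k^2+\rho\tau_k}{J^2}. \tag{10}$$

**Step 4: the opening block detects a high loss.** Let $k$ be even. Epochs $k-1$ and $k$ have the same blocks, so $\sigma_{k-1}=\sigma_k$ and $\tau_{k-1}=\tau_k$. By the definition of $\varphi_i$,

$$\operatorname{inc}_i=\varphi_i(x_k)-\varphi_i(x_{k-1,i})+\langle s_i,x_k-x_{k-1,i}\rangle .$$

Apply (9) to epoch $k-1$ with $z=x_k$ and $\rho=2r_{k-1}$. Every block average of the inner product has absolute value at most

$$\eta=2J\sigma_kr_{k-1}+2h_{k-1}\tau_k^2/J^2 .$$

So the mean of $\operatorname{inc}_i$ over all $N$ examples is at least $\frac nN(\Delta_k-B_{k-1})-\eta$. The mean over the chosen block $A$ is at least as large.

On the other hand, $\varphi_i\ge0$, and $A$ is visited first in epoch $k$, starting at $x_k$. Hence

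$$\mathbb E_A\operatorname{inc}_i\le\mathbb E_A\varphi_i(x_k)+\eta
\le\mathbb E_A\varphi_i(x_{k,i})+\frac{2h_k\tau_k^2}{J^2}+\eta
\le\frac n\ell B_k+2\eta .$$

Combine the two estimates, using $N/\ell=J^2$, $N<2n$ and $h_{k-1}\le2h_k$. This gives

$$\Delta_k\lesssim B_{k-1}+J^2B_k+J\sigma_kr_{k-1}+\frac{h_k\tau_k^2}{J^2}. \tag{11}$$

**Step 5: the iterate moves little.** Keep $k$ even. Let $p$ range over $\{k,k+1\}$, omitting epoch $k+1$ throughout if $k=K$. Sum (4) with $z=x_k$ from the start of epoch $k$ up to any step in these epochs, and use

$$f_i(x_k)-f_i(x_{p,i})\le\varphi_i(x_k)+\langle s_i,x_k-x_{p,i}\rangle .$$

Each epoch contributes three kinds of terms.

- The nonnegative terms $\alpha_t\varphi_{i_t}(x_k)$ total at most $h_k\Delta_k$.
- The terms $\alpha_t^2C_{i_t}^2$ total at most $h_k^2C^2/n\le h_k^2C^2/J^2$.
- The inner products carry nonincreasing weights $\alpha_t\le h_k/n$. By summation by parts, their total is at most $h_k/n$ times the largest absolute unweighted partial sum. Inequality (10) bounds this with $\rho=2h_kC$.

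This bounds the squared distance from $x_k$ to every iterate of both epochs. Since $r_{k+1}$ is at most twice the largest such distance,

$$\sum_pr_p^2\lesssim h_k\Delta_k+h_k^2\sum_p\Big(C\sigma_p+\frac{\tau_p^2+C^2}{J^2}\Big).$$

Multiply by $w_k^2$, insert (11), and sum over even $k$. Neighboring weights differ by a factor of at most two. The first epoch contributes $w_1^2r_1^2\le C^2\le KC^2/J^2$. By (8) and Cauchy–Schwarz,

$$\mathcal R\lesssim J^2\mathcal B+J\sum_{k\text{ even}}\sigma_kw_{k-1}r_{k-1}+\frac{KC^2}{J^2}
\lesssim J^2\mathcal B+\frac{C\sqrt K}{J^{3/2}}\sqrt{\mathcal R}+\frac{KC^2}{J^2}.$$

Young's inequality absorbs the middle term, so

$$\mathcal R\lesssim J^2\mathcal B+KC^2/J^2. \tag{12}$$

**Step 6: conclusion.** For $i\le n$, let $\bar x_i=\frac1W\sum_kw_kx_{k,i}$. These points have mean $\bar x$. Define

$$\mathcal E=\frac Wn\sum_{i\le n}L_i\|\bar x_i-\bar x\| .$$

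The vector $W\bar x_i-e(i)$ does not depend on $i$, and the mean minimizes the sum of squared deviations. Thus $\frac{W^2}n\sum_{i\le n}\|\bar x_i-\bar x\|^2\le2|e|^2$. Cauchy–Schwarz, (7) and (12) now give

$$\mathcal E\lesssim C|e|\lesssim CJ\sqrt{q\mathcal B}+\frac{C^2\sqrt{qK}}J .$$

We have $\sqrt{qK}/J=2K/\Gamma$. Also $qJ^2\le4K/\Gamma$, because $J^3\le\sqrt M$. By Young's inequality,

$$\mathcal E\le\mathcal B/2+cC^2K/\Gamma. \tag{13}$$

Since $\sum_is_i=0$,

$$\mathcal V=\mathcal B+\frac Wn\sum_{i\le n}\langle s_i,\bar x_i-\bar x\rangle\ge\mathcal B-\mathcal E .$$

By the Lipschitz bound and Jensen's inequality,

$$W\big(F(\bar x)-F(x^*)\big)=\frac Wn\sum_{i\le n}\varphi_i(\bar x)\le\frac Wn\sum_{i\le n}\varphi_i(\bar x_i)+\mathcal E\le\mathcal B+\mathcal E .$$

Substituting (13) proves both claims. ∎

### A.2 Proof of Theorems 1 and 2

Put $\xi_t=\|z_t-x^*\|^2$. Let $\gamma_0=0$, and let $\gamma_t=w_k/(2n\alpha_t)$ for $t$ in epoch $k$. The sequence $\gamma_t$ is nondecreasing.

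Multiply (4) at $z=x^*$ by $\gamma_t$ and sum. The last terms of (4) total at most $KC^2/(2n)\le KC^2/\Gamma$. The first claim of Lemma 1 then yields

$$\frac{\mathcal B}2+\gamma_{nK}\|x_{K+1}-x^*\|^2\le\sum_{t=1}^{nK}(\gamma_t-\gamma_{t-1})\,\xi_t+\frac{cC^2K}\Gamma. \tag{14}$$

This inequality uses only convexity.

Strong convexity gives $\varphi_i(x)\ge\frac{m_i}2\|x-x^*\|^2$ on $X$. Let $\rho_k$ be the path length of epoch $k$. For $t$ in that epoch and every $i$, we have $\xi_t\le2\|x_{k,i}-x^*\|^2+2\rho_k^2$. Multiplying by $m_i/n$ and summing over $i$ gives

$$\mu\xi_t\le4B_k+2\mu\rho_k^2. \tag{15}$$

**Theorem 1.** Take $h_k=16/(\mu k)$, which meets the conditions of Lemma 1. Then $\gamma_{nk}=\mu^2k(k+1)/512$, so the increments of $\gamma_t$ in epoch $k$ total $\mu w_k/16$. By (15) and $\rho_k\le h_kC$, the sum in (14) is at most

$$\frac{\mathcal B}4+2C^2\sum_{k\le K}\frac1k .$$

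Since $\sum_{k\le K}1/k\lesssim K^{1/3}\le K/\Gamma$, we obtain

$$\frac{\mathcal B}4+\frac{\mu^2K^2}{512}\|x_{K+1}-x^*\|^2\lesssim\frac{C^2K}\Gamma .$$

This proves the distance bound. The bound on $F(\bar x)$ follows from the second claim of Lemma 1 and $W=\mu K(K+1)/32$. Inequality (2) gives the explicit rate.

**Theorem 2.** Put $h=n\alpha$ and $\theta=1-\mu h/8\ge7/8$. Take $w_k=\theta^{K-k}/h$, which again meets the conditions of Lemma 1. The first epoch contributes $\theta^{K-1}\xi_1/(2h^2)$ to the sum in (14).

In each later epoch the increments of $\gamma_t$ total $(1-\theta)w_k/(2h)=\mu w_k/16$. By (15), $\rho_k\le hC$ and $W\le8/(\mu h^2)$, these epochs contribute at most $\mathcal B/4+C^2$. Substitute into (14), discard the remaining $\mathcal B/4\ge0$, use $\Gamma\le K$, and divide by $\gamma_{nK}=1/(2h^2)$. ∎

### A.3 Proof of Theorems 3 and 4

In Theorem 3 every $\xi_t$ is at most $D^2$. In Theorem 4 we take $h_k=n\alpha$, so only the first increment of $\gamma_t$ is nonzero. In both cases the sum in (14) is at most $\gamma_{nK}D^2$. The second claim of Lemma 1 gives

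$$F(\bar x)-F(x^*)\lesssim\frac{\gamma_{nK}D^2+C^2K/\Gamma}W .$$

For Theorem 3, take $h_k=D\sqrt\Gamma/(C\sqrt k)$. Then $\gamma_{nK}D^2\le C^2K/\Gamma$ and $W\ge\frac23CK^{3/2}/(D\sqrt\Gamma)$. For Theorem 4, we have $\gamma_{nK}=1/(2n^2\alpha^2)$ and $W=K/(n\alpha)$. Substitution proves both theorems. ∎

### A.4 Proof of Theorem 5

**Part (a).** Let $\varepsilon=1/(4\sqrt K)$, and define the convex differentiable function

$$H(s)=\begin{cases}0,&s\le0,\\ s^2/\varepsilon,&0\le s\le\varepsilon/2,\\ s-\varepsilon/4,&s\ge\varepsilon/2.\end{cases}$$

Let $(v_1,\dots,v_4)=(e_1,e_2,-e_1,-e_2)$ in $\mathbb R^2$, with indices taken modulo four. Let $(c_1,\dots,c_4)=(4,-3,-2,1)$. Split the examples into four equal groups, and give every example of group $j$ the loss

$$(p,y,\omega)\mapsto-\langle v_j,p\rangle+c_j\omega+H\big(\varepsilon(1-y)-\langle v_{j-1},p\rangle\big),\qquad p\in\mathbb R^2,\quad y,\omega\in\mathbb R .$$

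Its squared gradient norm lies in $[1+c_j^2,\,3+c_j^2]$. These four intervals are disjoint, so sorting always visits the groups in the order $1,2,3,4$.

The linear terms cancel in $F$. Hence $F\ge0=F(0,1,0)$, and Jensen's inequality gives $F\ge H(\varepsilon(1-y))$.

Let $A_l$ be the sum of the step sizes in the $l$-th quarter epoch, with $A_l=0$ for $l>4K$. This sequence is nonincreasing, and $A_1\le1/4$. For $l\ge0$, put

$$\beta_l=\varepsilon+\sum_{r\ge0}(-1)^r(A_{l+1+2r}-2\varepsilon)_+ .$$

Then $\varepsilon\le\beta_l\le1/2$, and $\beta_{l-1}+\beta_{l+1}=A_l$ whenever $A_l\ge2\varepsilon$. Start at $p=\beta_1v_0-\beta_0v_1$ and $y=\omega=0$. This point is within distance $2$ of the minimizer $(0,1,0)$.

Suppose that $A_l\ge2\varepsilon$ and that quarter $l$ starts at $p=\beta_lv_{l-1}-\beta_{l-1}v_l$ with $y=0$. Then $\langle v_{l-1},p\rangle=\beta_l\ge\varepsilon$, so $H'$ vanishes and $p$ moves along $v_l$. This motion preserves the inner product. The quarter therefore ends at $p=\beta_{l+1}v_l-\beta_lv_{l+1}$ with $y=0$. By induction, $y$ stays zero as long as $A_l\ge2\varepsilon$.

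The remaining step sizes total at most $8K\varepsilon$, and all derivatives in $y$ lie in $[-\varepsilon,0]$. Thus $y\le8K\varepsilon^2=1/2$ at every iterate, and so at every convex combination. At such points $F\ge H(\varepsilon/2)=K^{-1/2}/16$.

**Part (b).** The variables are $(p,y)\in\mathbb R^{3K+1}\times\mathbb R$. Put

$$b=\lfloor n/4\rfloor\ge n/7,\qquad r=\frac{K^{-1/4}}{11},\qquad\kappa=\frac1{12\sqrt K},\qquad\varepsilon=\frac{\kappa r}2=\frac{K^{-3/4}}{264}.$$

Start at $(re_1,0)$. Call step $t$ *early* if $\alpha_t\ge K^{-1/4}/n$. The early steps form an initial segment of the run. We first specify what the rule observes during these steps, and then construct losses that agree with those observations.

*The observations.* Divide every epoch into three stages of lengths $n-2b$, $b$ and $b$, and number all stages $1,\dots,3K$. The *movers* of a stage are its first $b$ examples that did not occur in the preceding stage. A complete stage always has $b$ movers, because stages of one epoch share no examples and $n-3b\ge b$.

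In stage $j$, each mover advances $p$ by the angle $\pi/(2b)$ along the quarter circle from $re_j$ to $re_{j+1}$. To achieve this, return the gradient $(g_t,0)$ and the loss $\langle g_t,p_t\rangle/2$, where

$$g_t=\frac{p_t-p_{t+1}}{\alpha_t},\qquad\|g_t\|\le\frac{\pi r}{2b\alpha_t}\le1,\qquad\langle g_t,p_t\rangle>0 .$$

For every other example, return zero loss and zero gradient. Each answer depends only on choices the rule has already made. During the early steps, all coordinates of $p_t$ are nonnegative, and coordinate $j$ vanishes outside stages $j-1$ and $j$.

*The losses.* For a step $t$ in stage $j$ at which example $i$ is a mover, let

$$\lambda_t(p)=\langle g_t,\,p-p_t/2\rangle .$$

Then $\lambda_t(p_t)>0$ and $\lambda_t(0)<0$. Any other early visit $t'$ of $i$ lies outside stages $j-1$ and $j$, so coordinate $j$ of $p_{t'}$ is zero. The only other nonzero coordinate of $g_t$ is coordinate $j+1$, which is negative. Hence $\lambda_t(p_{t'})<0$.

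For $j=1,\dots,3K+1$, let $S_j$ be the set of examples with an early visit in stage $j-1$ or $j$. Then $|S_j|\le n-b$. Define $\nu_i\in\mathbb R^{3K+1}$ by

$$\nu_i(j)=\kappa\quad(i\in S_j),\qquad\nu_i(j)=-\frac{\kappa|S_j|}{n-|S_j|}\quad(i\notin S_j).$$

We have $\sum_i\nu_i=0$ and $\|\nu_i\|\le6\kappa\sqrt{3K+1}\le1$. At an early visit $t$ of $i$ in stage $j$, we have $i\in S_j\cap S_{j+1}$, so $\langle\nu_i,p_t\rangle=\kappa\|p_t\|_1\ge2\varepsilon$. Set

$$\tilde f_i(p,y)=\max\Big\{0,\ \ \varepsilon(1-y)-\langle\nu_i,p\rangle,\ \ \max_t\lambda_t(p)\Big\},$$

where $t$ ranges over the early steps at which $i$ is a mover. At each early visit of $i$, exactly one affine piece attains the maximum, and it has the value and gradient that were returned. Near $(0,3/2)$, only the zero piece attains the maximum.

Obtain $f_i$ by convolving $\tilde f_i$ with a smooth symmetric probability density. Choose its support small enough to preserve the values and gradients at these finitely many points. Then $f_i$ is smooth, convex and $2$-Lipschitz, its derivative in $y$ lies in $[-\varepsilon,0]$, and $f_i\ge\tilde f_i$ by Jensen's inequality. Since the rule is deterministic, its early steps on these losses are exactly those described above.

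*The gap.* The point $(0,3/2)$ minimizes $F$ with value zero, and it is within distance $2$ of the start. Since $\sum_i\nu_i=0$, we have $F\ge\varepsilon(1-y)$ everywhere.

The coordinate $y$ stays zero during the early steps, and the remaining step sizes total at most $K^{3/4}$. Hence $y\le\varepsilon K^{3/4}=1/264$ at every iterate. At any convex combination of the iterates, $F\ge\frac{263}{264}\varepsilon\ge K^{-3/4}/300$. ∎
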